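\documentclass[aps,pre]{revtex4}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\Hs}{\mathsf{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cin}{c_{\mathrm{in}}}
\newcommand{\cout}{c_{\mathrm{out}}}

\begin{document}
\title{The critical point of semisupervised clustering in sparse networks of large degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Knowing the labels of a fraction $\alpha$ of the nodes of a network helps us infer the rest. For the sparse stochastic block model with $k\ge5$ equal groups, the cavity method predicts a line of jumps in the accuracy of belief propagation, ending at a second-order critical point. We prove this for every $k\ge5$, provided the ratio of edge probabilities within and between groups is close enough to $1$, so that the transitions occur at a large but bounded degree. The network can be assortative or disassortative, and accuracy is measured by the mean-square overlap. Below a critical degree, belief propagation is Bayes-optimal for all $\alpha$ and its overlap is differentiable. At the critical degree the overlap is continuous with a power-law singularity. Between that degree and the Kesten-Stigum threshold it jumps, and belief propagation is suboptimal for some $\alpha$. When $k$ is also large, we determine the whole phase diagram below the Kesten-Stigum threshold. There are exactly three transition lines, and they meet in a single cusp with mean-field exponents.
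\end{abstract}
\maketitle

\section{Introduction}

Community detection asks us to recover hidden group labels from the edges of a network. In the sparse stochastic block model, belief propagation (BP) is predicted to beat chance exactly above the Kesten-Stigum threshold. With five or more groups there is also a regime below this threshold where the groups can be found in principle but BP fails~\cite{DKMZ}.

Zhang, Moore and Zdeborov\'a~\cite{ZMZ} asked what becomes of this regime when a random fraction $\alpha$ of the labels is revealed. Their answer is a diagram with three lines. At the \emph{easy/hard} line, the accuracy of BP jumps. At the \emph{lower spinodal} line, a more accurate fixed point first appears. Between them lies the \emph{detectability} line, where the Bayes-optimal accuracy jumps. The three lines meet at a second-order critical point, beyond which there is no transition. They obtained this picture from the cavity method and simulations, and proposed it as a conjecture. Similar diagrams are predicted for glasses with randomly pinned particles~\cite{CB}, for BP-guided decimation~\cite{RS}, and for autoregressive sampling~\cite{GDKZ}.

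Rigorous work has mostly concerned the uniqueness of the BP fixed point. For two groups, uniqueness with side information was proved in several regimes in~\cite{MX} and in general in~\cite{YP}. For more groups, revealed labels can help below the Kesten-Stigum threshold~\cite{KMS}, and both uniqueness and non-uniqueness regimes are known~\cite{GP}. The latter build on the study of reconstruction on trees~\cite{Sly,MSS}. Very recent work on masked diffusions~\cite{PS,MD} studies reconstruction on trees with pinned nodes, and separates its threshold from the usual one for the antiferromagnetic Potts model. There are also variational formulas for the mutual information in the disassortative case~\cite{CKPZ} and in dense models~\cite{LM}. To our knowledge, none of these results determines how many transition lines the sparse block model has, or how they end. A limit of diverging degree cannot settle this, since convergence of the accuracy says nothing about its continuity at a given degree.

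Here we prove that the critical point exists for every $k\ge5$, when the degree at the transitions is large but fixed. For large $k$ we prove the entire diagram and find its exponents. This includes the Bayes-optimal overlap of assortative networks, where the interpolation method of~\cite{CKPZ} does not apply. The proof has three parts.
\begin{itemize}
\item \emph{An exact reduction.} The BP fixed points are probability measures. We show that at finite degree they are in bijection with the roots of one scalar equation, whose derivatives we control. The Gaussian approximation behind this goes back to Sly~\cite{Sly}. The idea of fixing the order parameter and solving for the control parameter comes from coding theory~\cite{MMRU}.
\item \emph{The shape of the equation.} For large $k$, we show that the overlap of a $k$-ary Gaussian channel has exactly one inflection point. This point becomes the critical point.
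\item \emph{An area rule.} We show that the true posterior follows a fixed point, using the pinning method of~\cite{Mon,CKPZ} and a concentration argument in the spirit of~\cite{BP}. The Maxwell construction of~\cite{MMU} then identifies which one.
\end{itemize}

Section~\ref{sec:model} defines the model and states the theorems. Sections~\ref{sec:gauss}, \ref{sec:reduce} and~\ref{sec:post} carry out the three parts of the proof, and Section~\ref{sec:fate} combines them. Section~\ref{sec:con} discusses what remains open.

\section{The Block Model, Density Evolution, and the Main Results}
\label{sec:model}

Each of $n$ nodes has an independent uniform label $\sigma_i\in\{1,\dots,k\}$. Given the labels, we form a graph $G$ by joining each pair $i,j$ independently with probability $c_{\sigma_i\sigma_j}/n$, where
\[
c_{ab}=c\,\bigl(1+\lambda(k\delta_{ab}-1)\bigr).
\]
Thus $c$ is the average degree, and $\lambda=(\cin-\cout)/(kc)$ is positive for assortative networks and negative for disassortative ones. Each label is revealed independently with probability $\alpha\in(0,1)$. We fix $k$ and $\lambda$, and measure the degree by
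\[
\theta=c\lambda^2 .
\]
The Kesten-Stigum threshold is $\theta=1$. All parameters are known and stay fixed as $n\to\infty$.

In BP, a revealed node sends the point mass at its label. Any other node sends
\[
\psi^{i\to j}_a\ \propto\prod_{l\in\partial i\setminus j}\ \sum_b c_{ab}\,\psi^{l\to i}_b ,
\]
and its marginal $\psi^i$ is the same product over all of $\partial i$. The \emph{overlap} of a set of marginals is
\[
x=\frac{k\,\E\,\psi^i_{\sigma_i}-1}{k-1}.
\]
This is the rescaled probability that a label drawn from the marginal is correct. For Bayesian marginals, $1-x$ is the normalized mean-square error. We write $x^-(\alpha)$ for the overlap of BP started from uniform messages, taking first $n$ and then the number of iterations to infinity. We write $x^+(\alpha)$ for the same limit started from the true labels, and $x_n(\alpha)$ for the overlap of the exact posterior marginals.

\begin{theorem}\label{thm:all}
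For every $k\ge5$ there is $\lambda_0(k)>0$ such that, for each $\lambda$ with $0<|\lambda|<\lambda_0(k)$, there is $\theta_c\in(0,1)$ with the following properties.
\begin{enumerate}
\item[(a)] If $\theta<\theta_c$, then $x^-=x^+=\lim_n x_n$, and this function of $\alpha$ is continuously differentiable.
\item[(b)] If $\theta=\theta_c$, the three overlaps still agree and are continuous. They are differentiable except on a finite, nonempty set of critical values $\alpha_c\in(0,1)$. At each of these,
\[
x(\alpha)-x(\alpha_c)\sim C\,\mathrm{sgn}(\alpha-\alpha_c)\,|\alpha-\alpha_c|^{1/\delta}
\]
for some $C>0$ and some odd integer $\delta\ge3$.
\item[(c)] If $\theta_c<\theta<1$, then $x^-$ has a finite, nonzero number of jumps in $(0,1)$. Moreover, BP is not Bayes-optimal: $\liminf_n\int_0^1(x_n-x^-)\,d\alpha>0$.
\item[(d)] As $\theta\downarrow\theta_c$, we have $\sup_\alpha(x^+-x^-)\to0$, and the jumps of $x^-$ approach the set of critical values. For $\theta>\theta_c$ close enough to $\theta_c$, both $x^+$ and every subsequential limit of $x_n$ also have a jump.
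\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:large}
There is $k_0$ such that the following holds for $k\ge k_0$ and $0<|\lambda|<\lambda_0(k)$, with $\lambda_0(k)$ small enough. There is exactly one critical value $\alpha_c$, and $\delta=3$. For each $\theta\in(\theta_c,1)$ there are thresholds $0\le\alpha_s\le\alpha_d<\alpha_h<1$, with $\alpha_s<\alpha_d$ unless $\alpha_d=0$, such that:
\begin{enumerate}
\item[(a)] $x^-<x^+$ exactly when $\alpha_s\le\alpha\le\alpha_h$. The only jump of $x^-$ is at $\alpha_h$. The only jump of $x^+$ is at $\alpha_s$, if $\alpha_s>0$.
\item[(b)] $x_n\to x^-$ for $\alpha<\alpha_d$, and $x_n\to x^+$ for $\alpha>\alpha_d$. If $\alpha_d>0$, it is the point where the Bethe entropies~\eqref{eq:bethe} of the two fixed points cross.
\item[(c)] As $\Delta=\theta-\theta_c\downarrow0$, all three thresholds tend to $\alpha_c$, and for some $C_1,C_2>0$,
\[
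\alpha_h-\alpha_d\sim\alpha_d-\alpha_s\sim C_1\Delta^{3/2}.
\]
The Bayes-optimal overlap jumps by $(1+o(1))C_2\Delta^{1/2}$, while $x^-$ and $x^+$ jump by $(\frac{\sqrt3}{2}+o(1))C_2\Delta^{1/2}$.
\item[(d)] Taking $\lambda\to0$ and then $k\to\infty$,
\[
k\theta_c=2\log k+(2+o(1))\sqrt{\pi\log k},\qquad 1-\alpha_c\sim2\sqrt{\pi/\log k}.
\]
\end{enumerate}
\end{theorem}

Thus $\alpha_s$, $\alpha_d$ and $\alpha_h$ are the spinodal, detectability and easy/hard lines of~\cite{ZMZ}, and $(\alpha_d,\alpha_h)$ is their hard but detectable regime.

We describe BP by density evolution. Encode a distribution $\psi$ on the labels by $\xi=k\psi-1$, which lies in a simplex $\Xi$ with $\sum_a\xi_a=0$. Except for empirical distributions, all measures on $\Xi$ will be finite and invariant under permuting the coordinates. Any such measure $\nu$, even a signed one, satisfies
\begin{equation}\label{eq:moments}
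\int\xi_a\,d\nu=0,\qquad\int\xi_a\xi_b\,d\nu=x(\nu)\,(k\delta_{ab}-1)
\end{equation}
for some number $x(\nu)$. If $\nu$ is the law of a Bayesian marginal, then $x(\nu)$ is its overlap. We write $\Hs(\nu)$ for the mean entropy of $\psi$. Let $U$ be the point mass at $\xi=0$, and let $P$ be uniform on the corners of $\Xi$.

Given a positive measure $\Lambda$, draw a Poisson process with intensity $\Lambda$ and set $z_a=\prod_\xi(1+\lambda\xi_a)$, where the product is over its points. Write $\bar z=\frac1k\sum_az_a$, so that $\E\bar z=1$. Define probability measures $F[\Lambda]$ and $T\mu$ by
\[
\int\phi\,dF[\Lambda]=\E\,G_\phi(z),\qquad G_\phi(z)=\bar z\,\phi(z/\bar z-1),\qquad T\mu=\alpha P+(1-\alpha)F[c\mu].
\]
The neighborhood of a node converges to a labeled Poisson tree~\cite{MNS}. By Bayes' rule on this tree, the BP marginal after $t$ iterations has limiting law $T^tU$ or $T^tP$, depending on the initial messages.

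If $\phi$ is convex then so is $G_\phi$, and $z$ is affine in each point of the process. Hence $T$ preserves the convex order, in which $U$ is the least probability measure and $P$ the greatest. It follows that $T^tU$ and $T^tP$ converge to the least and greatest fixed points of $T$. So $x^-$ and $x^+$ are the smallest and largest values of $x(\mu)$ over all fixed points $\mu$.

\section{Results on the Gaussian Channel}
\label{sec:gauss}

Suppose we observe a uniform label $\sigma$ through $Y=S\,e_\sigma+\sqrt S\,Z$, where $Z$ is a standard Gaussian vector in $\mathbb R^k$. The posterior is $\psi_a\propto\e^{Y_a}$. Set
\[
q(S)=\E\,\psi_\sigma=\E|\psi|^2,\qquad g(s)=\frac{k\,q(ks)-1}{k-1},\qquad h_0(s)=H(\sigma\,|\,Y)\big|_{S=ks}.
\]

\begin{lemma}\label{lem:g}
The function $g$ is smooth on $[0,\infty)$ and analytic on $(0,\infty)$. It satisfies $g<1$, $g'>0$, $g(0)=0$, $g'(0)=1$ and $g''(0)=k-4$. Also $h_0'=-\frac{k-1}2(1-g)$.
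\end{lemma}

\begin{proof}
The density of $Y$ is analytic in $S>0$, and hence so is $q$. As a function of $S$, the posterior is a diffusion with generator $\cL=\frac12\sum_{ab}(M^2)_{ab}\partial_a\partial_b$, where $M=\mathrm{diag}\,\psi-\psi\psi^{T}$. With $p_j=\sum_a\psi_a^j$, we therefore have $q^{(i)}=\E\,\cL^ip_2$, and
\begin{equation}\label{eq:gen}
\cL p_j=\binom j2\sum_a\psi_a^j\,|e_a-\psi|^2,\qquad\cL p_2=p_2-2p_3+p_2^2>0 .
\end{equation}
At the uniform distribution, $\cL p_2=(k-1)/k^2$, $\cL p_3=3(k-1)/k^3$ and $\cL(p_2^2)=2(k-1)/k^3$. So $q''(0)=(k-1)(k-4)/k^3$. The last claim is the I-MMSE identity $\frac{d}{dS}H(\sigma|Y)=-\frac12(1-q)$ of~\cite{GSV}.
\end{proof}

The coefficient $k-4$ appears in~\cite{Sly}. The next lemma is the only place where we need $k$ to be large.

\begin{lemma}\label{lem:infl}
For all large $k$ there is $S_0$ such that $q''>0$ on $[0,S_0)$, $q''<0$ on $(S_0,\infty)$, and $q'''(S_0)<0$. As $k\to\infty$, we have $S_0=2\log k+O(1)$, $q(S_0)\to\frac12$, and $q'(S_0)\sim1/(4\sqrt{\pi\log k})$.
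\end{lemma}

\begin{proof}
By~\eqref{eq:gen} we have $\cL p_3\le6p_3$, so $\E p_3\le\e^{6S}/k^2$. Since $p_2^2$ is convex, $\cL(p_2^2)\ge0$. Hence $q''\ge\E(p_2-14p_3)\ge1/k-14\e^{6S}/k^2$, which is positive for $S\le\frac17\log k$. From now on we may assume that $S$ exceeds any absolute constant.

\emph{A formula for the derivatives.} Let $W$ be a Gumbel variable, with distribution function $\exp(-\e^{-y})$. If we add an independent copy of $W$ to each $Y_a$, then coordinate $a$ is the largest with probability $\psi_a$. Let $K,f$ be the distribution function and density of $\sqrt SZ_1+S/2+W$, and let $K_0,f_0$ be those of $\sqrt SZ_1-S/2+W$. Then $1-q=\E K(X)$, where $X$ is the maximum of $k-1$ samples from $K_0$.

On functions of $y$, primes denote $y$-derivatives. A shift of the Gaussian variable gives $f_0=\e^{-y}K$, and the heat equation gives
\[
\partial_SK=\tfrac12(f'-f),\qquad\partial_SK_0=\tfrac12(f_0'+f_0)=\tfrac12\e^{-y}f .
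\]
Put $\ell=\log f$, $r=f/K$ and $b=1+r-\ell'$. Couple the variables $X$ for different $S$ by holding $K_0(X)$ fixed. Then $dX/dS=-r/2$, so the total derivative is $D=\partial_S-\frac r2\partial_y$. With $B=-DK=fb/2$ and $\chi=D\log B$,
\begin{equation}\label{eq:qder}
q'=\E B,\qquad q''=\E[B\chi],\qquad q'''=\E[B(\chi^2+D\chi)],
\end{equation}
all evaluated at $y=X$. The estimates below show that these integrands are bounded, which justifies the differentiation.

\emph{Uniform estimates.} Both $f$ and $K$ are convolutions of a Gaussian of variance $S$ with a log-concave function. For $j\ge2$, the $j$th derivative of the logarithm of such a convolution is $-\delta_{j2}/S+\kappa_j/S^j$, where $\kappa_j$ is a cumulant of a $(1/S)$-strongly log-concave law. Such a law has variance at most $S$ and $j$th cumulant $O(S^{j/2})$~\cite{BL}. Thus
\[
-1/S\le\ell'',\,r'\le0,\qquad\ell^{(j)},\ r^{(j-1)}=O(S^{-j/2})\quad(j\ge2).
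\]
Since $r'=r(\ell'-r)$, we get $\ell'\le r\le\max(\ell',0)+S^{-1/2}$. Also $\ell'\ge-1$, because the Gumbel density has this property. So $1\le b\le3$. Direct calculation gives
\[
D\ell=\tfrac12(\ell''-b\ell'),\qquad D\ell'=\tfrac12\bigl(\ell'''+(2\ell'-1-r)\ell''\bigr),\qquad Dr=\tfrac12\bigl(r''+(r-1)r'\bigr).
\]
Writing $w=1+|\ell'|$, we see that $Db=O(w/S)$. Differentiating the heat equation further shows that $D\ell^{(j)}$ and $Dr^{(j-1)}$ are $O(wS^{-3/2})$ for $j=2,3$. Since $\chi=D\ell+Db/b$, we obtain
\begin{equation}\label{eq:chi}
\chi=-\tfrac12b\ell'+O(w/S),\qquad D\chi=-\tfrac12b\,D\ell'+O\bigl(|\ell'|w/S+w^2S^{-3/2}\bigr).
\end{equation}

Now write $y=S/2+u$. As $S\to\infty$, locally uniformly in $u$,
\[
\sqrt Sf\to(2\pi)^{-1/2},\quad S\ell'\to\E W-u,\quad S\ell''\to-1,\quad K\to\tfrac12,\quad K_0\to1,\quad r\to0 .
\]
Globally, $\sqrt Sf\le1$ and $S|\ell'|\le C(1+|u|)$. Together with~\eqref{eq:chi} and the monotonicity of $\ell'$, this gives three facts for large $S$.
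\begin{enumerate}
\item[(i)] $S^{3/2}|B\chi|\le C(1+|u|)$ for all $u$.
\item[(ii)] For an absolute constant $u_0>0$, we have $S\chi\ge1$ when $u\ge u_0$ and $S\chi\le-1$ when $u\le-u_0$.
\item[(iii)] $\sqrt SB\ge\frac16$ on any fixed bounded set of $u$.
\end{enumerate}

\emph{The sign of $q''$.} The density $p$ of $X-S/2$ is $(k-1)K_0^{k-2}f_0$, which is log-concave. With $d=\log(k-2)-S/2$, its logarithmic slope is
\begin{equation}\label{eq:slope}
(\log p)'(u)=\e^{d-u}K/K_0-1+r=\bigl(\tfrac12+o(1)\bigr)\e^{d-u}-1+o(1),
\end{equation}
locally uniformly in $u$ and uniformly in $k$. Let $d_0$ be a large constant.

If $d\ge d_0$, then the slope exceeds a large number $R$ on all of $u\le u_0+1$. Facts (i)--(iii) give $S^{3/2}q''\ge p(u_0)(\frac16-C'/R)>0$.

If $d\le-d_0$, then the slope is at most $-\frac12$ on all of $u\ge-R$, where $R$ is as large as we like if $d_0$ is large enough. Now (i)--(iii) give $S^{3/2}q''\le p(-u_0)\bigl(C'-\frac16(R-u_0)\bigr)<0$.

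If $|d|\le d_0$, then~\eqref{eq:slope} shows that $p$ has uniformly exponential tails. By~\eqref{eq:chi}, the function $S^{3/2}B(\chi^2+D\chi)$ is bounded by a fixed polynomial in $|u|$, and it tends locally uniformly to $-\frac18(2\pi)^{-1/2}$. So $q'''<0$ throughout this window, and $q''$ has a single, simple zero. In the same window, $1-q=\E K\to\frac12$ and $q'=\E B\sim\frac12(2\pi S)^{-1/2}$.
\end{proof}

\section{Reduction to One Equation at Finite Degree}
\label{sec:reduce}

Fix $k$ and an integer $J\ge3$. In this section constants depend on $k$ and $J$ only, and $|\lambda|$ is small in terms of these.

Let $\mathbb D=\{\zeta\in\mathbb C^k:|\zeta_a|<2k\text{ for all }a\}$. For a signed measure $\eta$ on $\Xi$, let $\|\eta\|$ be the supremum of $|\int\phi\,d\eta|$ over holomorphic $\phi$ on $\mathbb D$ with $|\phi|\le1$, $\phi(0)=0$ and $\nabla\phi(0)=0$. Like $F$, this norm ignores the mass at the origin, and we identify measures that differ only there. We have $|x(\eta)|\le C\|\eta\|$. By the Schwarz lemma, $\|\nu\|\le x(\nu)$ if $\nu$ is positive.

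\begin{lemma}\label{lem:der}
For $1\le j\le J+2$ and any positive $\Lambda$, the $j$th derivative of $F$ satisfies
\[
\bigl\|D^jF[\Lambda](\eta_1,\dots,\eta_j)\bigr\|\le C\prod_{i=1}^j\lambda^2\bigl(|x(\eta_i)|+|\lambda|\,\|\eta_i\|\bigr).
\]
The same bound holds for the derivatives of $\Hs(F[\Lambda])$.
\end{lemma}

\begin{proof}
Fix $\phi$ as in the definition of the norm. Put $w_a=\prod_{i\le j}(1+\lambda\zeta^i_a)$ and $\Gamma(\zeta^1,\dots,\zeta^j)=\E\,G_\phi(zw)$, where $zw$ is the coordinatewise product. Differentiating a Poisson expectation in the direction $\eta$ amounts to adding a point $\zeta$, subtracting the original value, and integrating against $\eta$. So the derivative is obtained from $\Gamma$ by applying the functional $\varphi\mapsto\int(\varphi(\zeta)-\varphi(0))\,d\eta_i(\zeta)$ in each variable $\zeta^i$.

Let $R=1/(20j|\lambda|)$, and suppose that all $|\zeta^i_a|<R$. Then $|w_a-1|<0.1$, so $\overline{zw}$ is within $0.1\,\bar z$ of $\bar z$, and $zw/\overline{zw}-1\in\mathbb D$. Thus $\Gamma$ is holomorphic on this polydisc, and $|\Gamma|\le1.1\,\E\bar z=1.1$. For the entropy, each $\psi_a$ is multiplied by a factor within $\frac14$ of $1$, so $\Gamma$ is again holomorphic and bounded by a constant.

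Now let $\varphi$ be holomorphic and bounded by $1$ on the polydisc of radius $R$. By~\eqref{eq:moments} and Cauchy's estimates, its linear terms contribute nothing and its quadratic terms contribute $O(R^{-2}|x(\eta)|)$. Its remaining terms are $O(R^{-3})$ on $\mathbb D$, so they contribute $O(R^{-3}\|\eta\|)$. Applying this to one variable at a time proves the bound.
\end{proof}

\begin{proposition}\label{prop:red}
There are functions $\gamma_\lambda,h_\lambda\in C^J([0,1]\times\mathbb R)$ of $(s,\tau)$, converging in $C^J$ to $g(s)/s$ and $h_0(s)$ as $\lambda\to0$, with the following property. For $\theta\in(0,1]$ and $\alpha\in(0,1)$, the map $\mu\mapsto x(\mu)$ is a bijection from the fixed points of $T$ to the solutions $x\in[\alpha,1]$ of
\begin{equation}\label{eq:scalar}
x=\alpha+(1-\alpha)\,\theta x\,\gamma_\lambda(\theta x,\alpha/x).
\end{equation}
The fixed point is $\mu=x\,\nu(\theta x,\alpha/x)$, where $\nu(s,\tau)$ is Lipschitz in $\|\cdot\|$, and $\Hs(F[c\mu])=h_\lambda(\theta x,\alpha/x)$. For $\tau\in[0,1]$ we have $\gamma_\lambda(0,\tau)=1$ and $h_\lambda(0,\tau)=\log k$.
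\end{proposition}

\begin{proof}
Let $\mathcal N$ be the convex set of positive measures with $x(\nu)=1$. For $s\in(0,1]$ and $\nu\in\mathcal N$, put
\[
V(s,\nu)=\frac1sF[s\nu/\lambda^2]=\int_0^1DF[ts\nu/\lambda^2](\nu/\lambda^2)\,dt,\qquad\gamma(s,\nu)=x(V(s,\nu)).
\]
The second equality holds up to mass at the origin, since $F[0]=U$. By Lemma~\ref{lem:der}, the derivatives of $V$ in $(s,\nu)$ up to order $J+1$ are bounded uniformly in $\lambda$ and $s$. A direction $\eta$ tangent to $\mathcal N$ has $x(\eta)=0$, so each derivative in such a direction contributes a factor $|\lambda|\,\|\eta\|$.

A single point $\zeta$ produces the output $\lambda\zeta$, so $\gamma(s,\nu)=1+O(s)$. Also $s\gamma(s,\nu)$ increases with $s$, since additional points add information. Hence $\gamma$ is bounded below by a positive constant. For $\tau\in[0,1]$, the map
\[
\Psi_{s,\tau}(\nu)=\tau P+(1-\tau)\,\frac{V(s,\nu)}{\gamma(s,\nu)}
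\]
therefore sends $\mathcal N$ to itself with Lipschitz constant $C|\lambda|\le\frac12$. Its iterates $\nu_t(s,\tau)$, starting from $P$, have mass $O(1/s)$. So they have a weak limit point $\nu(s,\tau)\in\mathcal N$, which is also their limit in norm and is the unique fixed point of $\Psi_{s,\tau}$.

Let $\partial$ be a derivative in $(s,\tau)$ of order between $1$ and $J+1$. By the chain rule, $\|\partial\nu_{t+1}\|$ is at most $\frac12\|\partial\nu_t\|$ plus a fixed polynomial in the norms of lower derivatives of $\nu_t$. By induction on the order, all these norms are bounded uniformly in $t$, $s$ and $\lambda$. Thus $\nu(s,\tau)$ is Lipschitz, and
\[
\gamma_\lambda(s,\tau)=\gamma(s,\nu(s,\tau)),\qquad h_\lambda(s,\tau)=\Hs\bigl(F[s\,\nu(s,\tau)/\lambda^2]\bigr)
\]
extend to $[0,1]^2$ with uniformly bounded and uniformly Lipschitz derivatives up to order $J$. Their values at $s=0$ are as stated.

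To find their limits, condition on the true label being $1$. This tilts the intensity by $1+\lambda\xi_1$. The vector $\log z$ is then compound Poisson with jumps of size $O(\lambda)$. By~\eqref{eq:moments}, its covariance tends to $s(k\delta_{ab}-1)$, and its mean tends to $ks\,e_1$ plus a constant vector. By the central limit theorem, the posterior converges in law to that of the Gaussian channel with $S=ks$. So $\gamma_\lambda\to g(s)/s$ and $h_\lambda\to h_0(s)$ pointwise for $s>0$, and hence in $C^J$ by Arzel\`a-Ascoli. We extend the differences from these limits to $\tau\in\mathbb R$ by a fixed bounded extension operator.

Finally, let $\mu$ be a fixed point, and put $x=x(\mu)\ge\alpha$, $s=\theta x$, $\tau=\alpha/x$ and $\nu=\mu/x$. Then $c\mu=s\nu/\lambda^2$, so
\[
\nu=\tau P+(1-\alpha)\,\theta\,V(s,\nu).
\]
Applying $x(\cdot)$ gives $1-\tau=(1-\alpha)\theta\gamma(s,\nu)$. Hence $\nu=\Psi_{s,\tau}(\nu)$, so $\nu=\nu(s,\tau)$ and~\eqref{eq:scalar} holds. Conversely, suppose that $x$ solves~\eqref{eq:scalar}. The probability measure $\alpha P+(1-\alpha)F[s\nu(s,\tau)/\lambda^2]$ then agrees with $x\nu(s,\tau)$ away from the origin, so it is a fixed point.
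\end{proof}

We now solve~\eqref{eq:scalar} for $\alpha$. Define
\begin{equation}\label{eq:Theta}
\Theta_0(s)=s+\frac{1-g(s)}{g'(s)},\qquad\text{so that}\qquad\Theta_0'=-\frac{(1-g)\,g''}{(g')^2}.
\end{equation}

\begin{proposition}\label{prop:curve}
There are $C^J$ functions $A(x)$ and $h(x)$ of $(x,\theta)\in[0,1]^2$, and a function $\Theta_\lambda$ converging to $\Theta_0$ in $C^{J-1}[0,1]$, such that the following hold for $\theta\in(0,1]$.
\begin{enumerate}
\item[(a)] The fixed points at $\alpha\in(0,1)$ correspond to the roots of $A(x)=\alpha$. The fixed point $\mu_x$ with overlap $x$ has $\Hs(F[c\mu_x])=h(x)$.
\item[(b)] $A(0)=0$, $A'(0)=1-\theta$, $A(x)\le x$ and $A(1)=1$. Also $h(0)=\log k$ and $h'<0$.
\item[(c)] $A'(x)=\kappa(x,\theta)\,\bigl(\Theta_\lambda(\theta x)-\theta\bigr)$, where $\kappa$ is continuous and positive. Also $\Theta_\lambda(0)=1$ and $\Theta_\lambda(s)>s$.
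\item[(d)] As $\lambda\to0$, we have $A(x)/x\to A_0(x)/x$ and $h(x)\to h_0(\theta x)$ in $C^J$, where
\[
A_0(x)=\frac{x-g(\theta x)}{1-g(\theta x)}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
In the variables $s=\theta x$ and $\tau=\alpha/x$, equation~\eqref{eq:scalar} reads
\[
\tau=\frac{1-\theta\gamma_\lambda(s,\tau)}{1-s\gamma_\lambda(s,\tau)}.
\]
Consider it for $s\in[0,1]$ and $0\le\theta\le1+\max\Theta_0$. The denominator is bounded below, and the $\tau$-derivative of the right side tends to zero with $\lambda$. So there is a unique solution $\tau_\lambda(s,\theta)$, and it converges in $C^J$ as $\lambda\to0$. It satisfies $\tau_\lambda\le1$ for $s\le\theta$, with equality at $s=\theta$, and $\tau_\lambda(0,\theta)=1-\theta$ for $\theta\le1$.

Set $A(x)=x\,\tau_\lambda(\theta x,\theta)$ and $h(x)=h_\lambda(\theta x,\tau_\lambda(\theta x,\theta))$. Then $h'=\theta\,(h_0'+o(1))<0$, and (a), (b) and (d) follow.

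For (c), we have $A'(x)=N_\lambda(\theta x,\theta)$ with $N_\lambda=\partial_s(s\tau_\lambda)$. This converges in $C^{J-1}$ to $g'(s)(\Theta_0(s)-\theta)/(1-g(s))^2$. So $\partial_\theta N_\lambda<0$, and $N_\lambda(s,\cdot)$ has a unique zero $\Theta_\lambda(s)$. The implicit function theorem gives the convergence of $\Theta_\lambda$, and hence $\Theta_\lambda(s)>s$. Finally, $N_\lambda(0,1)=\tau_\lambda(0,1)=0$.
\end{proof}

We can now define the critical degree:
\[
\theta_c=\min_{0\le s\le1}\Theta_\lambda(s).
\]
For $k\ge5$ we have $\Theta_0'(0)=4-k<0$, so $0<\theta_c<1$ for small $|\lambda|$. Since $\Theta_\lambda(s)>s$, the function $A$ fails to be increasing on $[0,1]$ exactly when $\theta>\theta_c$.

\section{The Area Rule and the True Posterior}
\label{sec:post}

Throughout this section $k\ge5$, $\theta\in(0,1)$, and $|\lambda|$ is small. Let $\omega(y)=y\log y$, and define a bilinear form and the \emph{Bethe entropy} by
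\begin{equation}\label{eq:bethe}
\mathcal E(\mu,\mu')=\iint\omega\Bigl(1+\frac\lambda k\,\xi\cdot\xi'\Bigr)d\mu\,d\mu',\qquad
\Phi(\alpha,\mu)=(1-\alpha)\,\Hs(F[c\mu])-\frac c2\,\mathcal E(P-\mu,P-\mu).
\end{equation}
Write $\Phi_0=\Phi(0,U)=\log k-\frac c2\mathcal E(P,P)$, and note that $\mathcal E(P,P)=k^{-2}\sum_{ab}\omega(c_{ab}/c)$.

\begin{lemma}\label{lem:area}
(a) Wherever $0<A(x)<1$, we have $\frac d{dx}\Phi(A(x),\mu_x)=-h(x)A'(x)$. In particular, if $A>0$ on $(0,1]$ then $\int_0^1hA'\,dx=\Phi_0$.

(b) If $\theta_c<\theta<1$, then $\int_0^1h(x^-(\alpha))\,d\alpha>\Phi_0$.
\end{lemma}

\begin{proof}
(a) From the definition of $F$,
\[
\Hs(F[c\mu])=\log k+\E\,\omega(\bar z)-c\,\mathcal E(P,\mu).
\]
Let $\eta=\mu'-\mu$ be a difference of probability measures. Adding a point $\zeta$ multiplies $\bar z$ by $y=1+\frac\lambda k\xi\cdot\zeta$, where $\xi=z/\bar z-1$. We have $\omega(\bar zy)=\bar z\,\omega(y)+y\,\omega(\bar z)$, and the last term integrates to zero against $\eta$. So the derivative of $\E\,\omega(\bar z)$ in the direction $\eta$ is $c\,\mathcal E(F[c\mu],\eta)$. It follows that
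\[
\Phi(\alpha,\mu')-\Phi(\alpha,\mu)=c\,\mathcal E(T\mu-\mu,\eta)+O(\|\eta\|^2).
\]
The remainder is bounded using Lemma~\ref{lem:der} and the fact that the kernel of $\mathcal E$ is bounded and holomorphic on $\mathbb D\times\mathbb D$. The linear term vanishes at a fixed point, and $\mu_x$ is Lipschitz in $x$. So only the explicit dependence on $\alpha$ contributes to the derivative. As $x\to0$ and $x\to1$, the value of $\Phi$ tends to $\Phi_0$ and to $\Phi(1,P)=0$ respectively.

(b) Let $\bar A(x)=\max_{[0,x]}A$. Then $x^-(\alpha)\le x$ exactly when $\alpha\le\bar A(x)$. Integrating by parts,
\begin{equation}\label{eq:excess}
\int_0^1h(x^-(\alpha))\,d\alpha=\int_0^1hA'\,dx+\int_0^1(\bar A-A)\,|h'|\,dx .
\end{equation}
The last term is positive when $\theta>\theta_c$. So if $A>0$ on $(0,1]$, the claim follows from (a).

Suppose the claim fails along a sequence with $\lambda\to0$ and $\theta\to\theta_\infty\le1$. Then each $A(x)/x$ takes a nonpositive value, and so does the limit $A_0(x)/x$. This implies that $A_0$ is not monotone. Indeed, if $\theta_\infty<1$ then $A_0'(0)>0$, and if $\theta_\infty=1$ then $\theta_\infty>\min\Theta_0$. So the last term of~\eqref{eq:excess} has a positive limit. By Lemma~\ref{lem:g}, the term before it tends to
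\[
h_0(\theta_\infty)+\frac{(k-1)\theta_\infty}2\int_0^1\bigl(x-g(\theta_\infty x)\bigr)dx=\log k-\frac{(k-1)\theta_\infty}4 .
\]
This is also the limit of $\Phi_0$, since $\mathcal E(P,P)=\frac12(k-1)\lambda^2+O(|\lambda|^3)$. We have a contradiction.
\end{proof}

We turn to the finite network, with $c$ and $\lambda$ fixed. Let $D_m=(G,\sigma_1,\dots,\sigma_m)$, and let $\psi^{i,m}$ be the posterior of $\sigma_i$ given $D_m$. The entropy $H_n(m)=H(\sigma_n|D_m)$ decreases in $m$. By exchangeability and the chain rule, $\sum_{m<n}H_n(m)=H(\sigma|G)$. By Helly's theorem, every sequence of $n$ has a subsequence along which $H_n(\lfloor\alpha n\rfloor)\to h_*(\alpha)$ at all continuity points of some nonincreasing function $h_*$.

\begin{proposition}\label{prop:post}
Along such a subsequence, the following hold.
\begin{enumerate}
\item[(a)] There is a nondecreasing function $x_*$ such that, at each continuity point $\alpha$ of $h_*$,
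\[
x_n(\alpha)\to x_*(\alpha),\qquad A(x_*(\alpha))=\alpha,\qquad h_*(\alpha)=h(x_*(\alpha)).
\]
\item[(b)] $\int_0^1h_*\,d\alpha\ge\Phi_0$, with equality if $x_*(0+)=0$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $m/n\to\alpha$. Pass to a further subsequence along which the law of $\psi^{n,m}$ converges to some $\pi$. This law is permutation invariant, and $\Hs(\pi)=h_*(\alpha)$. Pinsker's inequality gives, for $m\le m'<n$,
\begin{equation}\label{eq:pinsker}
\E\,|\psi^{n,m'}-\psi^{n,m}|_1^2\le2\bigl(H_n(m)-H_n(m')\bigr).
\end{equation}

\emph{Step 1: the empirical distribution $\hat\pi$ of $(\psi^{i,m})_{i>m}$ tends to $\pi$ in probability.} Fix $w\in(0,1)^k$, and let $\phi_w(\psi)=h_2(w\cdot\psi)$, where $h_2$ is the binary entropy. Choose $l=\lfloor\epsilon n\rfloor$ distinct nodes $i>m$ at random. For each one, draw an independent bit that equals $1$ with probability $w_{\sigma_i}$. Let $L$ be minus the logarithm of the probability of these bits, given $D_m$ and the chosen nodes.

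Subadditivity of entropy gives $\E[L|D_m]\le l\int\phi_w\,d\hat\pi$. The chain rule, with the earlier bits replaced by their labels, gives $\E L\ge l\,\E\phi_w(\psi^{n,m+l})$. Since $\phi_w$ is Lipschitz, \eqref{eq:pinsker} implies
\[
\E\Bigl|\int\phi_w\,d\hat\pi-\frac1l\E[L|D_m]\Bigr|\le C\sqrt{H_n(m)-H_n(m+l)}.
\]

Next we bound the variance of $L$. Its law does not depend on the chosen nodes, so fix them. All $c_{ab}$ are positive, so changing one edge or one bit changes $L$ by $O(1)$. Changing a revealed label $\sigma_i$ changes it by $O(1+\deg i)$. Generate the edges and bits from independent uniform variables. Resampling the variable of a pair changes its edge with probability $O(1/n)$. Resampling a label changes a number of edges with bounded second moment. The Efron-Stein inequality gives $\mathrm{Var}\,L=O(n)$.

Letting $n\to\infty$ and then $\epsilon\to0$, we conclude that $\int\phi_w\,d\hat\pi$ concentrates around its mean, which tends to $\int\phi_w\,d\pi$. No derivative of $h_2$ vanishes at $\frac13$. So differentiating $\phi_w$ at $w=(\frac13,\dots,\frac13)$ produces every monomial in $\psi$, and the $\phi_w$ span a dense set of continuous functions. This completes Step 1.

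\emph{Step 2: removing a node has little effect.} Let $N$ be the set of neighbors of node $n$, and let $D_m^-$ be $D_m$ with node $n$ deleted. Put $H_n^-(m)=H(\sigma_{m+1}|D_m^-)$. This decreases in $m$ and is at least $H_n(m)$. By the chain rule,
\[
\sum_{m<n-1}\bigl(H^-_n(m)-H_n(m)\bigr)\le H(N)=O(\log n).
\]
So $H_n^-(m)\to h_*(\alpha)$ for every sequence with $m/n\to\alpha$.

Pinsker's inequality now has two consequences. First, the marginals given $D_m^-$ are close on average to those given $D_m$. Including the revealed nodes, their empirical distribution therefore tends to $\mu=\alpha P+(1-\alpha)\pi$. Second, for fixed $j$, the labels of $j$ random nodes are asymptotically independent given $D_m^-$. Indeed, the expected divergence of their joint law from the product of its marginals is at most $\sum_{i<j}(H_n^-(m)-H_n^-(m+i))\to0$.

\emph{Step 3: $\mu$ is a fixed point.} For a set $I$ of nodes,
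\[
\Pr(\sigma_n=a,\,N=I\mid D_m^-)=\frac1k\,\E\Bigl[\prod_{i\in I}\frac{c_{a\sigma_i}}n\prod_{i\notin I,\ i<n}\Bigl(1-\frac{c_{a\sigma_i}}n\Bigr)\Bigm|D_m^-\Bigr].
\]
Large sets $I$ contribute uniformly little. For bounded $|I|$, the second product tends to $\e^{-c}$ in probability, and the expectation of the first factorizes by Step 2. So up to an error whose expected sum over $(a,I)$ is $o(1)$, this probability is
\[
\frac1k\,\e^{-c}\Bigl(\frac cn\Bigr)^{|I|}\prod_{i\in I}(1+\lambda\xi^i_a),
\]
where $\xi^i$ encodes the marginal of $\sigma_i$ given $D_m^-$. If two joint laws are close in total variation, their posteriors are close in mean. So the law of $\psi^{n,m}$ tends to $F[c\mu]$. Thus $\pi=F[c\mu]$, and $\mu=T\mu$.

Since $h$ is strictly decreasing, the equation $h(x(\mu))=h_*(\alpha)$ determines $x(\mu)$. This value $x_*(\alpha)$ is therefore independent of the further subsequence and of the choice of $m$, and it is nondecreasing in $\alpha$. The number of revealed labels is $\alpha n+o(n)$ with high probability, so $x_n(\alpha)\to\alpha+(1-\alpha)x(\pi)=x_*(\alpha)$.

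(b) We have $H(\sigma|G)=n\log k-H(G)+H(G|\sigma)$, and $H(G|\sigma)=\binom n2k^{-2}\sum_{ab}h_2(c_{ab}/n)$. For uniformly bounded variables $y\ge0$ of mean one,
\begin{equation}\label{eq:h2}
h_2(c/n)-\E\,h_2(cy/n)=\frac cn\,\E\,\omega(y)+O(n^{-2}).
\end{equation}
The bound $H(G)\le\binom n2h_2(c/n)$ therefore gives $H(\sigma|G)\ge n\Phi_0-o(n)$.

In the other direction, $H(G)\ge\binom n2\E\,h_2(cy/n)$, where $cy/n$ is the probability of the edge $\{1,2\}$ given the rest of $G$. Suppose that $x_*(0+)=0$, so that $h_*(0+)=\log k$. Then
\[
I(\sigma_1,\sigma_2;G)=2\log k-H_n(0)-H_n(1)\to0 .
\]
Hence $y\to1$ in probability, and~\eqref{eq:h2} gives $H(G)\ge\binom n2h_2(c/n)-o(n)$.
\end{proof}

\section{The Three Transitions and Their Meeting Point}
\label{sec:fate}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
The function $\Theta_0$ is analytic for $s>0$, and $\Theta_0'(0)\ne0$. By compactness there is $J\ge3$ such that its derivatives of orders $1,\dots,J-1$ have no common zero in $[0,1]$. We use this $J$ in Section~\ref{sec:reduce}. For small $|\lambda|$, the function $\Theta_\lambda$ has the same property. So it takes each value finitely often, and each of its minima has finite even order. Recall that $x^-$ and $x^+$ are the least and greatest roots of $A(x)=\alpha$.

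If $\theta\le\theta_c$, then $A$ is strictly increasing, so $x^-=x^+=A^{-1}$. By Proposition~\ref{prop:post}(a), every subsequential limit of $x_n$ equals $A^{-1}$ on a dense set. Since $x_n$ is monotone and $A^{-1}$ is continuous, $x_n\to A^{-1}$ everywhere. If $\theta<\theta_c$ then $A'>0$, which proves (a).

If $\theta=\theta_c$, then $A'$ vanishes exactly at the points $x_c=s_c/\theta_c\in(0,1)$, where $s_c$ minimizes $\Theta_\lambda$. If this minimum has order $\delta-1$, then $A(x)-A(x_c)\sim C(x-x_c)^\delta$. Inverting this at $\alpha_c=A(x_c)$ proves (b).

If $\theta_c<\theta<1$, then $A$ starts out increasing and has a finite, nonzero number of decreasing intervals. So $x^-$ has finitely many jumps, one of them at the first local maximum value of $A$. Also $x^-(0+)=0$. Every limit $x_*$ is at least $x^-$. If $x_*=x^-$ almost everywhere, then Proposition~\ref{prop:post}(b) gives $\int h(x^-)\,d\alpha=\Phi_0$, contradicting Lemma~\ref{lem:area}(b). This proves (c).

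As $\theta\downarrow\theta_c$, the function $A$ converges in $C^1$ to a strictly increasing function, so $\sup(x^+-x^-)\to0$. Whenever $x^-<x^+$, there is a zero of $A'$ between them. This zero is close to some $x_c$, so $\alpha$ is close to some $\alpha_c$. Finally, $A(x)/x$ is positive on $[0,1]$ at $\theta_c$, and hence for nearby $\theta$. Any nondecreasing choice of roots then runs from $0$ to $1$. If it had no jump, $A$ would be increasing. This proves (d).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
By Lemma~\ref{lem:infl} and~\eqref{eq:Theta}, the only critical point of $\Theta_0$ in $[0,1]$ is a nondegenerate minimum at $s_0=S_0/k$. By convergence in $C^2$, the same is true of $\Theta_\lambda$ at some point $s_c$. So $\alpha_c$ is unique and $\delta=3$.

For $\theta_c<\theta<1$, the function $A$ increases, then decreases, then increases again. Let $\alpha_h$ be its local maximum value, and let $\alpha_s$ be the larger of $0$ and its local minimum value. Part (a) follows.

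For (b), a nondecreasing choice of roots can lie on the decreasing branch for at most one $\alpha$. So each limit $x_*$ equals $x^-$ below some $a\in[\alpha_s,\alpha_h]$ and $x^+$ above it. Define
\[
\mathcal W(a)=\int_0^ah(x^-(\alpha))\,d\alpha+\int_a^1h(x^+(\alpha))\,d\alpha ,
\]
which is continuous and strictly increasing on $[\alpha_s,\alpha_h]$. By Proposition~\ref{prop:post}(b), we have $\mathcal W(a)\ge\Phi_0$, with equality if $a>0$. This forces $a$ to equal
\[
\alpha_d=\min\{a\in[\alpha_s,\alpha_h]:\mathcal W(a)\ge\Phi_0\}.
\]
All subsequences thus have the same limit, so $x_n$ converges at every $\alpha\ne\alpha_d$. Lemma~\ref{lem:area}(b) says that $\mathcal W(\alpha_h)>\Phi_0$, so $\alpha_d<\alpha_h$.

For $a>0$, integrating Lemma~\ref{lem:area}(a) along the two outer branches gives $\mathcal W(a)-\Phi_0=\Phi(a,\mu_{x^+})-\Phi(a,\mu_{x^-})$. So if $\alpha_d>0$, the Bethe entropies cross there. If $\alpha_s>0$, the same lemma applies along the whole curve, and gives
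\begin{equation}\label{eq:maxwell}
\mathcal W(a)-\Phi_0=\int_{x^-(a)}^{x^+(a)}\bigl(a-A(x)\bigr)\,|h'(x)|\,dx .
\end{equation}
This is negative at $a=\alpha_s$, so $\alpha_s<\alpha_d$.

For (c), put $x=s_c/\theta+u\sqrt\Delta$. By Proposition~\ref{prop:curve}(c) and Taylor's theorem, there are $\beta,\rho>0$ such that
\[
\Delta^{-3/2}\bigl(A(x)-A(s_c/\theta)\bigr)\to\beta\,(u^3-3\rho^2u)
\]
in $C^1$ on bounded sets of $u$, while $|h'|$ tends to a positive constant. The cubic has turning points at $u=\mp\rho$, with values $\pm2\beta\rho^3$. It takes these values again at $u=\pm2\rho$. By symmetry, the level that makes~\eqref{eq:maxwell} vanish tends to $0$, where the outer roots are $u=\pm\sqrt3\rho$. This gives $C_1=2\beta\rho^3$ and $C_2=2\sqrt3\rho$. The jumps of $x^\pm$ have rescaled height $3\rho=\frac{\sqrt3}2C_2$.

For (d), as $\lambda\to0$ we have $k\theta_c\to k\Theta_0(s_0)=S_0+(1-q(S_0))/q'(S_0)$. From the formula for $A_0$, we also have $1-\alpha_c\to1/(\Theta_0(s_0)g'(s_0))$. Substituting the estimates of Lemma~\ref{lem:infl} completes the proof.
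\end{proof}

The slowing down observed in~\cite{ZMZ} follows as well. After any fixed number of iterations, the overlap of BP is continuous in $\alpha$ and at most $x^-$. So the number of iterations needed to cross half of the jump diverges as $\alpha\downarrow\alpha_h$.

\section{Conclusion and discussion}
\label{sec:con}

For every $k\ge5$ and sufficiently small $|\lambda|$, we have shown that the discontinuities of semisupervised BP end in a second-order transition. For large $k$, the diagram of~\cite{ZMZ} is correct throughout the region below the Kesten-Stigum threshold, and the critical point has mean-field exponents. In that regime the first-order transition is hard to remove, since it survives until all but a fraction of about $2\sqrt{\pi/\log k}$ of the labels are known.

Several questions remain. For $5\le k<k_0$ we have not excluded multiple critical points or $\delta>3$. Parts (a)--(c) of Theorem~\ref{thm:large} hold for any such $k$ for which $g''$ has exactly one zero in $[0,1]$, provided it is simple and interior. This is a question about one explicit function. Our contraction needs $|\lambda|$ to be small in terms of $k$, so it does not cover planted coloring or the small degrees simulated in~\cite{ZMZ}. We have also used the mean-square overlap, rather than the accuracy of the most likely label, which is not a smooth function of the marginal.

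Finally, it would be interesting to understand the critical point at finite $n$. The number of revealed labels alone shifts $\alpha$ by order $n^{-1/2}$. With $\delta=3$, this suggests that the overlap fluctuates from one network to another by order $n^{-1/6}$, as in the mean-field random-field Ising model. We leave this as a conjecture.

\end{document}
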